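# Distributionally Robust Groupwise Regularization Is Optimal for Every Conic Coarsening of the Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Group Square Root Lasso (GSRL) solves a Distributionally Robust Optimization (DRO) problem whose radius can be set without knowing the noise level. We show that the radius need not depend on how the responses are recorded either. In a Gaussian linear model, suppose that we only learn which cell of a partition into convex cones contains the response vector. Signs, paired comparisons, choices and rankings are all of this form. We give one convex program, with a closed-form radius, that attains the minimax error for the direction of a group-sparse parameter, up to constants, for every such cone. This holds whenever the attainable error is below the noise level, and at all noise levels, including zero, when the groups are not too small. The proof rests on a dimension-free equivalence between the Fisher information retained by a convex cone and the mean squared distance to it.

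## 1. Introduction

The square-root Lasso of Belloni, Chernozhukov and Wang (2011) and its group version (Bunea, Lederer and She (2014)) can be tuned without an estimate of the noise level. Blanchet and Kang (2017), following Blanchet, Kang and Murthy (2019), represented GSRL as a game against an adversary who transports the predictors. They derived a formula for the adversary's budget, and a parallel formula for classification with the logistic loss.

Their notion of optimality concerns the coverage of a confidence region. It leaves open whether a budget given by a formula can produce an estimator that is as accurate as the data allow. The question is delicate when responses are only partly observed, because the attainable accuracy then depends on both the noise and the recording mechanism. Without noise, it is of order $1/n$ for signs and $1/n^2$ for a full ranking. We answer the question for a large class of mechanisms at once.

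Let $\mathbf X$ be an $n\times d$ matrix with independent rows $X_i\sim\mathcal N(0,\Sigma)$, where $\Sigma\succ0$. Write $\|\beta\|_\Sigma^2=\beta^T\Sigma\beta$, and let
$$Y=\mathbf X\beta^*+\sigma e,\qquad \|\beta^*\|_\Sigma=1,\quad \sigma\ge0, \tag{1}$$
where $e\sim\mathcal N(0,I_n)$ is independent of $\mathbf X$. A *conic coarsening* is a fixed finite family of closed convex cones that cover $\mathbb R^n$ and have nonempty, disjoint interiors. We observe $\mathbf X$ and the cone $K$ that contains $Y$. The cones need not be products, so the report need not split into independent observations. It carries no information about scale, so we measure the error by
$$\operatorname{err}(\beta)=\big\|\beta/\|\beta\|_\Sigma-\beta^*\big\|_\Sigma,\qquad \operatorname{err}(0)=2 .$$

Let $D(v)$ be the Euclidean distance from $v$ to $K$. Let $m$ be the mean of a standard Gaussian vector conditioned on $K$, and let $a=a(K)$ be a unit vector with $a^Tm\ge\|m\|_2/2$. For a norm $\|\cdot\|$ on $\mathbb R^d$, our estimator is
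$$\hat\beta\in\arg\min_\beta\ \sqrt{\frac{D(\mathbf X\beta)^2+(1-a^T\mathbf X\beta)^2}{2n}}+\sqrt\delta\,\|\beta\| . \tag{2}$$
If $K$ shrinks to the ray through $Y$ and $a=Y/\|Y\|_2$, this is GSRL up to scale. We establish the following facts.

**I)** Problem (2) is the DRO problem of Blanchet and Kang (2017), in which the statistician also imputes the responses.

**II)** The Fisher information about the direction of $\beta^*$ has the form $J_K(\sigma)/\sigma^2$, where $J_K(\sigma)\le n$ is an effective sample size. For every convex cone, $J_K$ equals a normalized mean squared distance to $K$, up to absolute constants.

**III)** Suppose that $\beta^*$ uses $s$ out of $\bar d$ groups of size $g$, and put
$$k_s=s\,\big(g+\log(\mathrm e\bar d/s)\big).$$
With a sorted group norm, and a radius that depends on none of $K$, $\sigma$ and $s$, the error of (2) is at most of order
$$\sigma\sqrt{k_s/J_K(\sigma)}$$
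once $J_K(\sigma)$ exceeds a multiple of $k_s$. No estimator does better, even if it knows $\sigma$ and $s$.

**IV)** At lower noise levels, the error is governed by the same function $J_K$ through a fixed-point equation. This bound is also optimal for every cone when $g\ge\log(\mathrm e\bar d/s)$ and $sg$ exceeds an absolute constant.

Section 2 gives the DRO representation, Section 3 the main results, and Section 4 some explicit rates. The proofs are in the appendices.

We close the Introduction with the related literature. For exact responses, square-root estimators with general norms were analyzed by Stucky and van de Geer (2017) and Derumigny (2018). Sorted weights come from the work on SLOPE; see Bellec, Lecué and Tsybakov (2018) and Brzyski et al. (2019). For nonlinear observations, Plan and Vershynin (2016) obtain errors of order $\sqrt{k_s/n}$, which need not vanish with the noise. Tan (2016) treats high-dimensional transformation models.

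Rates that improve as the noise decreases are known for particular scalar mechanisms. For binary responses, see Hsu and Mazumdar (2024) and Chardon, Lerasle and Mourtada (2024). Matsumoto and Mazumdar (2025) reach the sparse binary rate, up to logarithms, by iterative hard thresholding. Chen and Yuan (2024) treat scalar quantizers, and Chen and Maleki (2026) prove instance-optimal bounds. These sparse algorithms are nonconvex and take the sparsity as an input. Some of the papers cover logistic noise or uniform recovery, which we do not. General convex partitions appear in Fotakis et al. (2021), who estimate a Gaussian mean under an assumed bound on the loss of information. We know of no earlier result that identifies the minimax rate, or an estimator attaining it, for every conic coarsening.

Several ingredients are borrowed. Fitting by the distance to an order cone goes back to Kruskal (1965), and Plan and Vershynin (2013) use a linear normalization for signs. Inequality (10) below is a version of the basic estimate for reflected diffusions in Tanaka (1979) and Lions and Sznitman (1984). Our use of the Brascamp–Lieb inequality for the score is in the spirit of Klartag (2013). The splitting that leads to (14) resembles an argument of Schechtman (2006).

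## 2. Optimal Transport and DRO with Coarsened Responses

### 2.1. Conic Coarsenings

Each of the following reports defines a conic coarsening:

- the signs of the $Y_i$, as in probit regression and one-bit sensing;
- the outcomes of paired comparisons along any graph;
- the best item, an ordered list of the top items, or a complete ranking, within each of several sets;
- ordered categories of prescribed sizes;
- the nearest word of a spherical code;
- the answers to finitely many questions "is $w^TY\ge0$?", each chosen in view of the earlier answers.

Our constants do not depend on the number of cones. Partitions that record $Y$, a linear image of $Y$, or its positive part, up to a common scale and to any finite precision, are therefore covered too.

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$. The probability that $Y\in K$ is $\gamma(K)$ for all $\beta^*$ and $\sigma$, so the reported cone is ancillary. We work throughout under $\mathbb P_K=\mathbb P(\,\cdot\mid Y\in K)$. From now on, $K$ is any closed convex cone with nonempty interior.

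### 2.2. DRO Representation of the Estimator

Let $\|\cdot\|_*$ be the dual norm. Moving $(x,y)$ to $(x',y')$ costs $\|x-x'\|_*^2$ if $y=y'$, and $+\infty$ otherwise. Write $\mathcal D_{\mathsf c}(P,Q)$ for the least expected cost over all couplings of $P$ and $Q$.

We give each unit two imputed responses. The first respects the report, and the second fixes the scale. For $z,z'\in\mathbb R^n$, let $P_{z,z'}$ be the empirical measure of the $2n$ points $(X_i,z_i)$ and $(X_i,z'_i)$.

**Theorem 1 (DRO Representation for Coarsened Responses).** *For every $\beta$, the objective in (2) equals*
$$\min_{z\in K,\ a^Tz'=1}\ \ \sup_{P:\,\mathcal D_{\mathsf c}(P,P_{z,z'})\le\delta}\ \mathbb E_P^{1/2}\big[(y-x^T\beta)^2\big].$$

For polyhedral cones and the group norms used below, (2) is a second-order cone program. The vector $a$ is needed only approximately, and it can be found by sampling from a log-concave law.

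## 3. Optimality of the Regularization Parameter

### 3.1. The Information Profile Function

Put $U=\mathbf X\beta^*$. For $\sigma>0$ define
$$\bar e(U)=\mathbb E_K[e\mid U],\qquad J_K(\sigma)=\mathbb E_K\|\bar e(U)\|_2^2,\qquad I_K(\sigma)=J_K(\sigma)/\sigma^2 .$$
The last two numbers depend only on $K$ and $\sigma$. Let $h$ be a unit vector orthogonal to $\beta^*$ in the $\Sigma$ inner product. The score for rotating $\beta^*$ towards $h$ is $\bar e(U)^T\mathbf Xh/\sigma$, so $I_K(\sigma)$ is the Fisher information in each such direction.

**Proposition 1.** *The function $J_K$ is nondecreasing, and $(1+\sigma^{-2})J_K(\sigma)$ is nonincreasing. In particular, $I_K$ is nonincreasing. Moreover, $J_K\le\|m\|_2^2\le n$.*

The information involves Gaussian integrals over translates of $K$, whereas the loss in (2) uses only the nearest point of $K$. Our central result says that the two agree in order. Let $\nu=\gamma(\,\cdot\mid K)$.

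**Theorem 2 (Equivalence of Information and Distance).** *There are absolute constants $c_0\in(0,1]$ and $C_0$ with the following property. For all $n$, $K$ and $\sigma>0$, and independent $Z\sim\nu$ and $\xi\sim\gamma$,*
$$\tfrac12c_0^2\,\sigma^2J_K(\sigma)\ \le\ \mathbb E\,D(Z+\sigma\xi)^2\ \le\ 4\sigma^2J_K(\sigma), \tag{3}$$
$$\mathbb P\Big(D(Z+\sigma\xi)<c_0\,\sigma\sqrt{J_K(\sigma)}\Big)\le C_0/J_K(\sigma). \tag{4}$$

### 3.2. Error of the DRO Estimator

Let $\eta_{1-\chi}$ be the $1-\chi$ quantile of $\|X_1\|_*^2$. The radius of Blanchet and Kang (2017) for linear regression is $\eta_{1-\chi}/n$ times a factor that is at least one. Let $\Gamma$ be the least constant such that
$$\|\beta^*\|+\|\Delta\|-\|\beta^*+\Delta\|\le\Gamma\,\|\Delta\|_\Sigma\quad\text{for all }\Delta\in\mathbb R^d. \tag{5}$$

**Theorem 3 (Error Bound for Every Cone and Every Norm).** *For each $\chi\in(0,1/3)$ there is $A=A(\chi)$ with the following property. Let $\delta\ge\eta_{1-\chi}/n$ and $k=1+n\delta\,\Gamma^2$. If $\sigma\ge0$ and $\varepsilon\in(0,1/2]$ satisfy*
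$$\varepsilon^2\,I_K(\sigma+\varepsilon)\ge Ak, \tag{6}$$
*then, with $\mathbb P_K$-probability at least $1-3\chi$, every solution of (2) has $\operatorname{err}(\hat\beta)\le2\varepsilon$.*

Let $G_1,\dots,G_{\bar d}$ partition the predictors, and suppose that $\Sigma\succeq\kappa I$. For the GSRL norm $\sum_j\alpha_j\|\beta(G_j)\|_2$, the triangle inequality gives $\Gamma^2\le4\kappa^{-1}\sum\alpha_j^2$, where the sum is over the active groups.

Sorted weights give the exact logarithm. Suppose that all groups have size $g$. Let $\beta_{(1)}\ge\beta_{(2)}\ge\cdots$ be the ordered values of $\|\beta(G_j)\|_2$, and take
$$\|\beta\|=\sum_{j=1}^{\bar d}\alpha_j\beta_{(j)},\qquad\alpha_j=\sqrt{g+\log(\bar d/j)},\qquad\delta=\frac{4\log(\mathrm e/\chi)}{n}. \tag{7}$$

**Proposition 2.** *Suppose that $\Sigma\succeq\kappa I$ and that the covariance matrix of each group is at most $I$. Then (7) satisfies $\delta\ge\eta_{1-\chi}/n$. If $\beta^*$ has at most $s$ active groups, then $\Gamma^2\le4k_s/\kappa$.*

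**The procedure therefore has three steps.**

1. Form the cone $K$ and the vector $a$ from the report.
2. Take the norm and the radius in (7).
3. Solve (2).

No step uses $\sigma$, $s$, $\kappa$ or $J_K$.

### 3.3. Minimax Optimality

In this subsection $\Sigma=I$, all groups have size $g$, and $2\le s\le\bar d$. Let $\Theta_s$ be the set of unit vectors with at most $s$ active groups. Competing estimators may be randomized and may use $K$, $\sigma$ and $s$.

**Theorem 4 (Lower Bounds for Every Cone).** *There are absolute constants $c,C>0$ with the following property. Let $\sigma\ge0$ and $\varepsilon\in(0,1/2]$, and suppose that one of these conditions holds:*

*(a) $\sigma>0$ and $\varepsilon^2I_K(\sigma)\le ck_s$;*

*(b) $sg\ge C$ and $J_K(\varepsilon)\le c\,sg$;*

*(c) $\int_0^\varepsilon J_K(u)\,du/u\le ck_s$.*

*Then every estimator $\tilde\beta$ satisfies $\sup_{\beta^*\in\Theta_s}\mathbb P_K(\operatorname{err}(\tilde\beta)\ge\varepsilon/10)\ge1/4$.*

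To compare the two theorems, define
$$\varepsilon_K(k)=\inf\{\varepsilon\in(0,1/2]:\ \varepsilon^2I_K(\sigma+\varepsilon)\ge k\},\qquad\inf\varnothing=1/2 .$$

**Theorem 5 (Optimality of the DRO Estimator).** *Let $\hat\beta$ be given by (2) and (7). There are constants $c,C,C'>0$, depending only on $\chi$, such that the following statements hold for all $n$, $K$ and $\sigma\ge0$.*

*(i) For each $\beta^*\in\Theta_s$, we have $\operatorname{err}(\hat\beta)\le4\varepsilon_K(Ck_s)$ with $\mathbb P_K$-probability at least $1-3\chi$.*

*(ii) Suppose either that $\varepsilon_K(ck_s)\le\sigma$, or that $g\ge\log(\mathrm e\bar d/s)$ and $sg\ge C$. Then every estimator satisfies*
$$\sup_{\beta^*\in\Theta_s}\mathbb P_K\big(\operatorname{err}(\tilde\beta)\ge\varepsilon_K(ck_s)/20\big)\ge1/4 .$$

*(iii) If $\sigma>0$ and $J_K(\sigma)\ge C'k_s$, then (ii) applies, and both bounds are of order $\min\{1,\sigma\sqrt{k_s/J_K(\sigma)}\}$.*

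Some proviso is needed in (ii). For $g=1$ and $\sigma=0$, a very fine partition with $n=2s$ determines the direction almost exactly, although $J_K\le2s$ can be much smaller than $k_s$.

## 4. Examples

Theorem 2 reduces the computation of a minimax rate to that of a mean squared distance. Suppose that the $n$ units form blocks of size $q\ge2$, and that the ranking within each block is reported. We let $q=1$ stand for the report of all signs. The vector $m$ then consists of the normal scores of the ranks, or is proportional to the vector of signs. We write $\asymp$ for equality up to constant factors.

**Corollary 1 (Signs, Comparisons and Rankings).** *For these reports, $J_K(\sigma)\asymp n\min\{1,q\sigma\}$. In the setting of Section 3.3, if $n\ge C(\chi)k_s$, the minimax error at every $\sigma\ge0$ is of order $\min\{1,\varepsilon_q\}$, where*
$$\varepsilon_q=\sqrt{\frac{\sigma(\sigma+1/q)\,k_s}{n}}+\frac{k_s}{nq}.$$
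*It is attained by (2) and (7), for every group size.*

For $q=1$ this is the rate of Matsumoto and Mazumdar (2025) in the probit model, without the additional logarithms. For $q=n$, ranks are as good as exact responses, up to constants, as long as $\sigma\ge1/n$. Without noise they give the error $k_s/n^2$.

For the other reports in Section 2.1, the order of $J_K$ can be found from (3) by simulation.

## 5. Conclusion and Extensions

A transport budget chosen by a formula gives minimax accuracy for every conic coarsening, in the sense of Theorem 5. Two facts explain this. The loss in (2) is Lipschitz with a constant that does not depend on the cone, so one radius controls its fluctuations in all cases. Its curvature does depend on the cone, and Theorem 2 shows that it matches the information in the report.

We have used Gaussian predictors and Gaussian latent errors throughout, so logistic errors are not covered. Reports with fixed nonzero thresholds have cells that are convex but not conic. The scale of $\beta^*$ is then a nuisance parameter, and we do not know whether an analogue of Theorem 5 holds for all such cells.

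## Appendix A. Technical Proofs

We write $|\cdot|$ for the Euclidean norm, and drop the subscript $K$ where possible. Let $\Pi$ be the projection onto the polar cone $K^\circ$. Then
$$D(v)=|\Pi v|=\max\{u^Tv:u\in K^\circ,\ |u|\le1\},\qquad\nabla D^2=2\Pi,\qquad v^T\Pi v\ge0 .$$
In particular, $D$ is convex, positively homogeneous and 1-Lipschitz. We use four standard facts.

**(F1)** (Brascamp and Lieb (1976).) Under a density $\mathrm e^{-V}$ with $\nabla^2V\succ0$, we have $\operatorname{Var}F\le\mathbb E[\nabla F^T(\nabla^2V)^{-1}\nabla F]$. If a law has a log-concave density with respect to $\mathcal N(x,vI)$, then $\operatorname{Var}F\le v\,\mathbb E|\nabla F|^2$.

**(F2)** (Talagrand (1996), Gross (1975).) For a probability measure $\mu=p\gamma$,
$$W_2^2(\mu,\gamma)\le2\,\mathrm{KL}(\mu\|\gamma)\le\int|\nabla\log p|^2d\mu .$$

**(F3)** (Gordon (1985); see Thrampoulidis, Oymak and Hassibi (2015).) Let the matrix $\mathbf G$ and the vectors $\xi,\xi'$ have independent standard Gaussian entries. Let $h_i$, $u_j$ and $\psi_{ij}$ depend continuously on indices in compact sets. Then
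$$\mathbb P\Big(\min_i\max_j\{u_j^T\mathbf Gh_i+\psi_{ij}\}\le0\Big)\le2\,\mathbb P\Big(\min_i\max_j\{|h_i|u_j^T\xi+|u_j|h_i^T\xi'+\psi_{ij}\}\le0\Big).$$

**(F4)** If $F\ge0$ and $\mathbb EF^2=M^2>0$, then $\mathbb E(F-M)^2=2M(M-\mathbb EF)\le2\operatorname{Var}F$. Hence $\mathbb P(|F-M|>M/2)\le8\operatorname{Var}F/M^2$.

### A.1. Basic Properties of the Information Profile

Put $\rho=(1+\sigma^2)^{-1/2}$ and $\tau=\sigma\rho$. Let $Z=\rho Y=\rho U+\tau e$ and $\xi_0=\tau U-\rho e$. Under $\mathbb P_K$, the vectors $Z\sim\nu$ and $\xi_0\sim\gamma$ are independent, and
$$U=\rho Z+\tau\xi_0,\qquad e=\tau Z-\rho\xi_0 .$$
The law of $U$ is $\mu_\sigma=p_\sigma\gamma$, where $p_\sigma(u)=\mathbb P(u+\sigma e\in K)/\gamma(K)$.

Let $\sigma>0$. Given $U=u$, the vector $e$ is a standard Gaussian conditioned on a convex set. By (F1), its covariance is $I-Q(u)$ with $0\preceq Q(u)\preceq I$. Differentiation under the integral gives
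$$\nabla\log p_\sigma=\bar e/\sigma,\qquad-\nabla^2\log p_\sigma=Q/\sigma^2 .$$
Since $K$ is a cone, $\mathbb E|Z|^2=n$, and so $\mathbb E_K|e|^2=n$. Therefore
$$\mathbb E_K\operatorname{tr}Q=J(\sigma),\qquad\operatorname{Cov}(Z\mid U)=\tau^2(I-Q). \tag{8}$$
The Jacobian of $\bar e$ is $-Q/\sigma$, and the potential of $\mu_\sigma$ has Hessian $I+Q/\sigma^2$. Since $\sigma^{-2}Q(I+Q/\sigma^2)^{-1}Q\preceq Q\preceq I$, (F1) gives $\operatorname{Var}|\bar e(U)|\le1$. By (F4),
$$\mu_\sigma\Big(\tfrac12\sqrt{J(\sigma)}\le\sigma|\nabla\log p_\sigma|\le2\sqrt{J(\sigma)}\Big)\ge1-8/J(\sigma). \tag{9}$$

*Proof of Proposition 1.* Put $r=\sigma^{-2}$, so that $U/\tau=\sqrt rZ+\xi_0$ and $\tau^2=1/(1+r)$. By (8), the minimum mean square error in this Gaussian channel is
$$\mathrm{mmse}(r)=\frac{n-J}{1+r}.$$
Its derivative is $-\mathbb E\operatorname{tr}[\operatorname{Cov}(Z\mid U)^2]$; see Payaró and Palomar (2009). Hence
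$$\frac{dJ}{dr}=-\frac{\mathbb E\operatorname{tr}[Q(I-Q)]}{1+r}\in\Big[-\frac{J}{1+r},\,0\Big],$$
which gives both monotonicity statements. As $r\to0$, $\mathrm{mmse}(r)\to n-|m|^2\ge0$, so $J$ increases to $|m|^2\le n$. ∎

We will often use the consequence $J(\sigma)\le J(L\sigma)\le L^2J(\sigma)$ for $L\ge1$.

### A.2. Proof of the DRO Representation

*Proof of Theorem 1.* Fix $z,z'$, and let $R^2$ be the mean squared residual under $P_{z,z'}$. As in Blanchet and Kang (2017), the supremum equals $R+\sqrt\delta\|\beta\|$.

Indeed, Minkowski's inequality gives the upper bound. For equality, choose $u$ with $\|u\|_*=1$ and $u^T\beta=\|\beta\|$. Move the predictor of a point with residual $r$ by $-\sqrt\delta\,(r/R)u$. If $R=0$, move every predictor by $\sqrt\delta\,u$.

Finally, $2nR^2=|z-\mathbf X\beta|^2+|z'-\mathbf X\beta|^2$, and its minimum over $z,z'$ is $D(\mathbf X\beta)^2+(1-a^T\mathbf X\beta)^2$. ∎

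### A.3. Proof of the Equivalence of Information and Distance

*Proof of Theorem 2.* **Step 1: the upper bound.** By convexity, $U+\sigma\bar e(U)=\mathbb E_K[Y\mid U]$ lies in $K$. Thus $\mathbb ED(U)^2\le\sigma^2J(\sigma)$. Since $Z+\sigma\xi_0=U/\rho$, the upper bound in (3) follows for $\sigma\le1$.

By (F2), $W_2^2(\mu_1,\gamma)\le J(1)$. Together with the preceding bound on $\mathbb ED(U)^2$ at $\sigma=1$, this gives $\mathbb ED(\xi)^2\le4J(1)$. For $\sigma>1$ we conclude from $D(Z+\sigma\xi)\le\sigma D(\xi)$ and $J(1)\le J(\sigma)$.

**Step 2: reductions.** Both $J$ and $\mathbb ED^2$ are additive over products of cones. Applying (4) to a product of many copies of $K$ therefore gives the lower bound in (3).

For $\sigma>1$, convexity and $D(Z)=0$ give $D(Z+\sigma\xi)\ge\sigma D(Z+\xi)$. Proposition 1 gives $J(\sigma)\le2J(1)$. It is thus enough to prove (4) for $\sigma\le1$. Write $J=J(\sigma)$, which we may assume to be large.

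We will run a stationary diffusion that is pushed back towards $K$. Step 3 bounds the total push from above by the distance. Step 4 bounds it from below by the information.

**Step 3: the push is bounded by the distance.** For $N>0$, consider
$$dZ_t=-\tfrac12Z_t\,dt-N\,\Pi Z_t\,dt+dB_t .$$
The drift is Lipschitz, and the process is reversible for $\nu_N\propto \mathrm e^{-ND^2}\gamma$. We start it from $\nu_N$, which tends to $\nu$ in total variation as $N\to\infty$. Put
$$T=\log(1+\sigma^2),\qquad M_t=\int_0^t\mathrm e^{u/2}dB_u,\qquad\Lambda_t=N\int_0^t\mathrm e^{u/2}\,\Pi Z_u\,du\in K^\circ .$$
Then $\mathrm e^{t/2}Z_t=Z_0+M_t-\Lambda_t$ and $M_T\sim\mathcal N(0,\sigma^2I)$. Since $Z_t^T\Pi Z_t\ge0$, we have $(Z_0+M_t)^Td\Lambda_t\ge\Lambda_t^Td\Lambda_t$. Integration by parts gives
$$|\Lambda_T|\,D(Z_0+M_T)\ \ge\ \langle\Lambda_T,Z_0+M_T\rangle\ \ge\ \tfrac12|\Lambda_T|^2+\int_0^T\langle\Lambda_t,dM_t\rangle . \tag{10}$$
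The last integral has mean zero given $Z_0$. With $\psi(z)^2=\mathbb ED(z+\sigma\xi)^2$, the Cauchy–Schwarz inequality yields
$$\mathbb E\big[|\Lambda_T|^2\mid Z_0\big]\le4\psi(Z_0)^2 . \tag{11}$$

**Step 4: the push is large.** Let $O_t$ be an independent stationary solution of $dO_t=-\frac12O_tdt+dB'_t$. Define
$$V_t=\rho Z_t+\tau O_t,\qquad W=V_T+\rho^2\Lambda_T,\qquad\ell=-\log p_\sigma .$$
Since $\mathrm e^{-T/2}=\rho$, we have $W=\rho V_0+\tau\xi'$, where $\xi'$ is standard Gaussian and independent of $V_0$.

We first study $(V_0,W)$ under its limiting law as $N\to\infty$. Under this law $V_0\sim\mu_\sigma$ and $W\sim\mu_{\sigma_2}$, where $1+\sigma_2^2=(1+\sigma^2)^2$. Note that $\sigma^2\le\sigma_2^2\le3\sigma^2$. Given $W$, the law of $V_0$ has the log-concave density $\mathrm e^\iota$ with respect to $\mathcal N(\rho W,\tau^2I)$, where
$$\iota=\log p_\sigma(V_0)-\log p_{\sigma_2}(W).$$
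Differentiating $p_{\sigma_2}(w)=\mathbb E\,p_\sigma(\rho w+\tau\xi)$ through the Gaussian kernel shows that
$$\mathbb E[V_0\mid W]-\rho W=(\tau^2/\rho)\nabla\log p_{\sigma_2}(W).$$
Now $\mathbb E[\iota\mid W]$ is a relative entropy, and $W_2$ dominates the distance between means. So (F2) and (F1) give
$$\mathbb E[\iota\mid W]\ge\tfrac12\sigma^2|\nabla\log p_{\sigma_2}(W)|^2,\qquad\mathbb E\operatorname{Var}(\iota\mid W)\le\tau^2I(\sigma)\le J .$$
By (9) at $\sigma_2$, we have $\mathbb E[\iota\mid W]\ge J/24$ with probability at least $1-8/J$. By Chebyshev's inequality, $\iota\ge\mathbb E[\iota\mid W]-J/100$ with probability at least $1-C/J$. The ratio $p_\sigma(W)/p_{\sigma_2}(W)$ has mean one, so it exceeds $\mathrm e^{J/100}$ with probability at most $\mathrm e^{-J/100}$. Hence, with probability at least $1-C/J$,
$$\ell(W)-\ell(V_0)=\iota-\log\frac{p_\sigma(W)}{p_{\sigma_2}(W)}\ \ge\ \frac J{24}-\frac{2J}{100}. \tag{12}$$
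For finite $N$ the same bound holds, with an additional $o(1)$ in the probability.

The diffusion $(Z_t,O_t)$ is stationary and reversible, with Dirichlet form $\frac12\mathbb E|\nabla F|^2$. The spectral theorem and $1-\mathrm e^{-x}\le x$ give
$$\mathbb E\big(\ell(V_T)-\ell(V_0)\big)^2\le T\,\mathbb E|\nabla\ell(V_0)|^2 .$$
As $\nabla\ell$ is Lipschitz, the right side tends to $T\,I(\sigma)\le J$ by dominated convergence. Also $V_T$ has the law of $V_0$, so (9) applies to it in the limit. With probability at least $1-C/J-o(1)$, we therefore have (12) together with
$$|\ell(V_T)-\ell(V_0)|\le J/100,\qquad\sigma|\nabla\ell(V_T)|\le2\sqrt J .$$
On this event, the bound $\nabla^2\ell\preceq I/\sigma^2$ gives
$$\frac J{100}\le\ell(W)-\ell(V_T)\le2\sqrt J\,\frac{|\Lambda_T|}\sigma+\frac{|\Lambda_T|^2}{2\sigma^2}.$$
It follows that $|\Lambda_T|\ge x_*:=\sigma\sqrt J/300$.

**Step 5: conclusion.** If $\psi(Z_0)\le x_*/4$, then (11) gives $\mathbb P(|\Lambda_T|<x_*\mid Z_0)\ge3/4$. Comparing with Step 4 and letting $N\to\infty$, we obtain $\nu(\psi\le x_*/4)\le C/J$.

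For fixed $z$, (F1) gives $\operatorname{Var}D(z+\sigma\xi)\le\sigma^2$. By (F4), if $\psi(z)>x_*/4$, then $D(z+\sigma\xi)\ge x_*/8$ with probability at least $1-C/J$. This proves (4). ∎

### A.4. Proof of the Error Bound

*Proof of Theorem 3.* In this proof, constants depend on $\chi$ but not on $A$, which is chosen last. Write $J=J(\sigma+\varepsilon)$. Condition (6) reads
$$\varepsilon\sqrt J\ge\sqrt{Ak}\,(\sigma+\varepsilon). \tag{13}$$
In particular, $J\ge Ak$ and $\rho\sqrt J\ge\sqrt A$. After multiplication by $\sqrt n$, the objective is
$$\mathcal O(\beta)=L(\mathbf X\beta)+\sqrt{n\delta}\,\|\beta\|,\qquad L(v)=\sqrt{\tfrac12\big(D(v)^2+(1-a^Tv)^2\big)} .$$

**Step 1: a good event.** Let $\xi\in\mathbb R^n$ and $\xi'\in\mathbb R^d$ be new independent standard Gaussian vectors. Put
$$\theta=\Sigma^{1/2}\beta^*,\qquad b=a^TU,\qquad f(y)=D(U+y\xi),$$
$$y_0=\varepsilon/3,\qquad t=\sqrt{\tau^2+y_0^2},\qquad\xi_1=(\tau\xi_0+y_0\xi)/t .$$
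For suitable $c,C_1$ and large $A$, the following statements hold together with probability at least $1-3\chi/2$.

1. $\|\Sigma^{1/2}\xi'\|_*\le\sqrt{n\delta}$. This fails with probability at most $\chi$.
2. $b\ge\rho\sqrt J/4$. Indeed, $\mathbb Eb=\rho\,a^Tm\ge\rho\sqrt J/2$ by Proposition 1, and $\operatorname{Var}b\le1$ by (F1).
3. $f(0)\le C_1\tau\sqrt J$, by (3). If $\sigma\ge1$, then also $f(0)\ge c\sqrt J$, by (4).
4. $f(y_0)\ge ct\sqrt J$. This is (4), because $f(y_0)=\rho D(Z+(t/\rho)\xi_1)$ and $t/\rho\ge(\sigma+\varepsilon)/4$.
5. $|a^T\xi|\le C_1$, $|\theta^T\xi'|\le C_1$ and $f'(0+)\ge-C_1$. For the last bound, $f'(0+)\ge w^T\xi$, where $w$ is a subgradient of $D$ at $U$ and $|w|\le1$.
6. $f(0)\le D(\rho Z+\tau\xi_1)+C_1y_0$.

To justify item 6, fix $Z$ and let $F=D(\rho Z+\tau\,\cdot)$, which is $\tau$-Lipschitz. The vectors $\xi_0$ and $\xi_1$ have correlation $\tau/t$. The Hermite expansion gives
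$$\mathbb E\big(F(\xi_0)-F(\xi_1)\big)^2\le2(1-\tau/t)\,\tau^2\le y_0^2 .$$

**Step 2: growth of the loss.** We work on the good event. Since $D(\rho Z)=0$, convexity gives $D(\rho Z+\tau\xi_1)\le(\tau/t)f(y_0)$. As $1-\tau/t\ge y_0^2/(2t^2)$, item 6 implies
$$f(y_0)-f(0)\ge\frac{y_0^2}{2t^2}f(y_0)-C_1y_0 .$$
By (13) and $t\le\sigma+\varepsilon$, we have $y_0\sqrt J/t\ge\sqrt A/3$. By item 4, the first term on the right is then at least twice the second. Multiplying by $f(y_0)+f(0)\ge f(y_0)$ gives
$$f(y_0)^2\ge f(0)^2+c\,\varepsilon^2J . \tag{14}$$

Put $H=b^2+f(0)^2$, $x_0=b/H$ and $R=f(0)/\sqrt H$. For $x\ge0$,
$$2L(xU)^2=x^2f(0)^2+(1-xb)^2=R^2+H(x-x_0)^2 .$$
Item 2 for $\sigma<1$, and item 3 for $\sigma\ge1$, give $H\ge cJ$. The same two items give
$$R/x_0\le f(0)\big(1+f(0)/b\big)\le C\tau(1+\sigma)\sqrt J\le C\sigma\sqrt J . \tag{15}$$

Let $\zeta=\varepsilon x_0$, and take $x$ and $r\ge0$ with $(x-x_0)^2+r^2=\zeta^2$. Then $x\in[x_0/2,3x_0/2]$ and $D(xU+r\xi)=xf(r/x)$. All slopes of the convex function $f$ on $[0,\infty)$ are at least $-C_1$. There are two cases.

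- If $r<\zeta/2$, then $xf(r/x)\ge xf(0)-C_1\zeta$, and $H(x-x_0)^2\ge cJ\zeta^2$.
- If $r\ge\zeta/2$, then $r/x\ge y_0$, so $xf(r/x)\ge xf(y_0)-C_1\zeta$. By (14), $x^2f(y_0)^2\ge x^2f(0)^2+cJ\zeta^2$.

Since $r|a^T\xi|\le C_1\zeta$, in both cases
$$\sqrt2\,L(xU+r\xi)\ge\sqrt{R^2+cJ\zeta^2}-2C_1\zeta .$$
By (15) and (13),
$$\sqrt{R^2+cJ\zeta^2}-R\ \ge\ \frac{c\,J\zeta^2}{R+\sqrt J\zeta}\ \ge\ c\,\zeta\,\frac{\varepsilon\sqrt J}{\sigma+\varepsilon}\ \ge\ c\,\zeta\sqrt{Ak},$$
where $c$ changes from one expression to the next. Thus
$$L(xU+r\xi)-L(x_0U)\ge\zeta\big(c\sqrt{Ak}-2C_1\big). \tag{16}$$

**Step 3: Gaussian comparison.** Condition on $(Z,\xi_0)$ with $b>0$. Consider $\beta=x_0\beta^*+\Delta$ with $\|\Delta\|_\Sigma=\zeta$. Write $\Sigma^{1/2}\Delta=(x-x_0)\theta+h$, with $h\perp\theta$ and $r=|h|$. Then $\mathbf X\beta=xU+\mathbf Gh$, where $\mathbf G$ is a standard Gaussian matrix independent of $(Z,\xi_0)$. Moreover,
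$$L(v)=\max\Big\{\frac{(w-\lambda a)^Tv+\lambda}{\sqrt2}:\ w\in K^\circ,\ |w|^2+\lambda^2\le1\Big\},$$
and $|w-\lambda a|/\sqrt2\le1$ on this set.

By (F3), the probability that $\mathcal O(\beta)\le\mathcal O(x_0\beta^*)$ for some such $\Delta$ is at most twice the probability that
$$L(xU+r\xi)-L(x_0U)-|h^T\xi'|+\sqrt{n\delta}\,\big(\|\beta\|-\|x_0\beta^*\|\big)\le0 \tag{17}$$
for some such $\Delta$.

On the good event, items 1 and 5 give $|h^T\xi'|\le\sqrt{n\delta}\|\Delta\|+C_1\zeta$. By homogeneity, (5) also holds with $x_0\beta^*$ in place of $\beta^*$. By (16), the left side of (17) is therefore at least
$$\zeta\big(c\sqrt{Ak}-3C_1-\sqrt{n\delta}\,\Gamma\big),$$
which is positive for large $A$.

We now integrate over $(Z,\xi_0)$, noting that the good event implies $b>0$. With probability at least $1-3\chi$, we have $x_0>0$ and $\mathcal O>\mathcal O(x_0\beta^*)$ on the whole sphere $\|\Delta\|_\Sigma=\zeta$. By convexity, every minimizer lies inside this sphere. Hence $\|\hat\beta/x_0-\beta^*\|_\Sigma\le\varepsilon$, and $\operatorname{err}(\hat\beta)\le2\varepsilon$. ∎

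*Proof of Proposition 2.* Let $X\sim\mathcal N(0,\Sigma)$. Each group satisfies $\mathbb E\exp(|X(G_j)|^2/4)\le2^{g/2}$. With probability at least $1-\chi$, the sum of these exponentials is at most $\bar d\,2^{g/2}/\chi$. On this event, for all $j$,
$$X_{(j)}^2\le4\log(\bar d/j)+2g\log2+4\log(1/\chi)\le n\delta\,\alpha_j^2 .$$
By the rearrangement inequality, $\|X\|_*\le\max_jX_{(j)}/\alpha_j\le\sqrt{n\delta}$.

Next, list first $s$ groups that contain the support of $\beta^*$, in decreasing order of $|\beta^*(G_j)|$. List the others in decreasing order of $|\Delta(G_j)|$, so that $|\Delta(G_j)|\ge\Delta_{(j)}$ for $j>s$. Then
$$\|\beta^*+\Delta\|\ge\|\beta^*\|-\sum_{j\le s}\alpha_j|\Delta(G_j)|+\sum_{j>s}\alpha_j\Delta_{(j)} .$$
Since $\sum_{j\le s}\alpha_j^2\le k_s$, the left side of (5) is at most $2\sqrt{k_s}\,|\Delta|\le2\sqrt{k_s/\kappa}\,\|\Delta\|_\Sigma$. ∎

## Appendix B. Lower Bounds and Explicit Rates

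### B.1. Proof of the Lower Bounds

*Proof of Theorem 4.* Under $\mathbb P_K$, the matrix $\mathbf X$ has density $p_\sigma(\mathbf X\beta^*)$ with respect to the law of a standard Gaussian matrix. If $\mathbf X$ has this law for noise level zero, and $\mathbf G$ is an independent Gaussian matrix, then $\rho\mathbf X+\tau\mathbf G$ has it for noise level $\sigma$. In parts (b) and (c) we may therefore take $\sigma=0$.

**Parts (a) and (c).** Fix a unit vector $\theta_0$ supported on $G_1$. There are $M\ge2$ unit vectors $h$, each supported on $s-1$ of the other groups, with pairwise distances at least $1/2$ and $\log M\ge c'k_s$. As in Lounici et al. (2011), we take the larger of two packings. A packing of the sphere of $\mathbb R^{(s-1)g}$ gives the term $sg$. A constant-weight Varshamov–Gilbert code gives the term $s\log(\mathrm e\bar d/s)$ when $\bar d/s$ is large.

Let $P_h$ be the law of $\mathbf X$ for $\beta^*=\sqrt{1-\varepsilon^2}\,\theta_0+\varepsilon h$. Define $\sigma'$ by $1+\sigma'^2=(1+\sigma^2)/(1-\varepsilon^2)$, and let $P_0$ have density $p_{\sigma'}(\mathbf X\theta_0)$. Under $P_h$, the vector $\mathbf X\theta_0$ has law $\mu_{\sigma'}$. Hence
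$$\mathrm{KL}(P_h\|P_0)=\mathrm{KL}(\mu_\sigma\|\gamma)-\mathrm{KL}(\mu_{\sigma'}\|\gamma)=\int_\sigma^{\sigma'}\frac{J(u)\,du}{u(1+u^2)}. \tag{18}$$
The last equality follows from the identity of Guo, Shamai and Verdú (2005). Since $\mathbb E|Z|^2=n$, that identity shows that the derivative of $\mathrm{KL}(\mu_\sigma\|\gamma)$ in $r=\sigma^{-2}$ is
$$\frac12\Big(\frac n{1+r}-\mathrm{mmse}(r)\Big)=\frac{J}{2(1+r)}.$$
The case $\sigma=0$ follows by bounded convergence.

Under (a), the monotonicity of $I$ bounds (18) by $\frac12I(\sigma)\log\frac1{1-\varepsilon^2}\le\varepsilon^2I(\sigma)$. Under (c), we have $\sigma'\le2\varepsilon$, so (18) is at most $4\int_0^\varepsilon J(u)\,du/u$. In both cases it is less than $\frac18\log M$ when $c$ is small.

An estimator with error below $\varepsilon/10$ identifies $h$. If it did so with probability at least $3/4$ for every $h$, Fano's inequality would give
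$$\max_h\mathrm{KL}(P_h\|P_0)\ge\tfrac34\log\tfrac{3M}4+\tfrac14\log\tfrac{M}{4(M-1)}\ge\tfrac18\log M,$$
which is a contradiction.

**Part (b).** Put $p=sg$, and let $\beta^*$ be supported on the first $s$ groups. The other columns act only as randomization, so we may assume that $d=p$.

Draw $\vartheta\sim\mathcal N(0,I_p)$ and set $\beta^*=\vartheta/|\vartheta|$. Given $\mathbf X$, the vector $\vartheta$ is a standard Gaussian conditioned on the convex cone
$$K'=\{x\in\mathbb R^p:\mathbf Xx\in K\},$$
which almost surely has nonempty interior. We will apply Theorem 2 to $K'$.

Let $\xi\sim\mathcal N(0,I_p)$ be independent, and put $r=c_0\varepsilon\sqrt p/4$. We claim that, for small $c$ and large $C$,
$$\mathbb P\big(\operatorname{dist}(\vartheta+\varepsilon\xi,K')>r\big)\le0.01 . \tag{19}$$
This is trivial if $K=\mathbb R^n$. Otherwise, condition on $(\vartheta,\xi)$. Outside an event whose probability tends to zero as $p\to\infty$,
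$$\lambda:=|\vartheta|+\varepsilon\,\xi^T\beta^*\ge\sqrt p/2,\qquad|\xi|\le3\sqrt p/2 .$$
Let $v=\mathbf X(\vartheta+\varepsilon\xi)$. The restriction of $\mathbf X$ to $\{\vartheta,\xi\}^\perp$ is a standard Gaussian $n\times(p-2)$ matrix $\mathbf G$, independent of $v$. By the minimax theorem, there is $\Delta$ with $|\Delta|\le r$ and $v+\mathbf G\Delta\in K$ whenever
$$\min_{u\in K^\circ,\,|u|=1}\ \max_{|\Delta|=r}\ \{\Delta^T\mathbf G^Tu-u^Tv\}>0 .$$
By (F3), this fails with probability at most
$$2\,\mathbb P\big(r|\xi_2|\le D(v-r\xi_3)\big),$$
where $\xi_2\in\mathbb R^{p-2}$ and $\xi_3\in\mathbb R^n$ are independent standard Gaussian vectors.

The vector $v-r\xi_3$ has the law of $\lambda Z+t\xi_4$, with independent $Z\sim\nu$ and $\xi_4\sim\gamma$, and with $t\le2\varepsilon\sqrt p$. By (3),
$$\mathbb ED(v-r\xi_3)^2\le4t^2J(4\varepsilon)\le256\,c\,\varepsilon^2p^2 .$$
On the other hand, $r|\xi_2|\ge c_0\varepsilon p/8$ with probability tending to one as $p\to\infty$. Markov's inequality proves (19).

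If $J_{K'}(\varepsilon)>p/10$, then (4) shows that the event in (19) has probability at least $1/2$ given $\mathbf X$. Hence $\mathbb P(J_{K'}(\varepsilon)>p/10)\le0.02$.

Let $Q$ and $\tau$ now refer to the cone $K'$ and the noise level $\varepsilon$. By (8) and Markov's inequality, $\operatorname{tr}Q\le p/2$ with probability at least $0.78$. Condition on $\mathbf X$, on $\vartheta+\varepsilon\xi$, and on the estimator's randomization. Let $F$ be the distance from $\vartheta$ to the span of $\tilde\beta$. When $\operatorname{tr}Q\le p/2$, (8) and (F1) give
$$\mathbb EF^2\ge\tau^2(p/2-1),\qquad\operatorname{Var}F\le\tau^2 .$$
By (F4), for large $p$ the bounds $F\ge\tau\sqrt p/4$ and $|\vartheta|\le2\sqrt p$ hold together with overall probability at least $1/2$. On that event,
$$\operatorname{err}(\tilde\beta)\ge F/|\vartheta|\ge\tau/8\ge\varepsilon/10 .$$
The supremum over $\beta^*$ is at least the average under the prior, which proves (b). ∎

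### B.2. Proof of Optimality

*Proof of Theorem 5.* By Proposition 1, $\Phi(\varepsilon)=\varepsilon^2I(\sigma+\varepsilon)$ is nondecreasing. Part (i) follows from Theorem 3, Proposition 2 and the trivial bound $\operatorname{err}\le2$.

Proposition 1 also gives
$$\Phi(\varepsilon)\le\varepsilon^2I(\sigma)\le4\Phi(\varepsilon)\ \ \text{if }\varepsilon\le\sigma,\qquad J(\varepsilon)\le4\Phi(\varepsilon)\ \ \text{if }\varepsilon>\sigma .$$
For (ii), take $\varepsilon=\varepsilon_K(ck_s)/2$, which we may assume to be positive. Then $\Phi(\varepsilon)<ck_s$. If $\varepsilon\le\sigma$, apply Theorem 4(a). Otherwise the assumptions give $k_s\le2sg$, and Theorem 4(b) applies.

For (iii), suppose that $J(\sigma)\ge4k$. By the first pair of inequalities above, $\varepsilon_K(k)$ is at most $\sigma$, and it lies within a factor two of $\min\{1/2,\sigma\sqrt{k/J(\sigma)}\}$. Apply this with $k=ck_s$ and $k=Ck_s$. ∎

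### B.3. Proof of the Rates for Signs and Rankings

*Proof of Corollary 1.* For signs, each coordinate contributes $\mathbb E(\sigma\xi_1-|Z_1|)_+^2\asymp\sigma^2\min\{1,\sigma\}$ to $\mathbb ED^2$.

For a ranked block, relabel so that $Z_1\le\dots\le Z_q$ are Gaussian order statistics, and put $v=Z+\sigma\xi$. The distance from $v$ to the cone of nondecreasing vectors satisfies
$$\tfrac14\sum_{i<q}(v_i-v_{i+1})_+^2\ \le\ D(v)^2\ \le\ \min\Big\{\sigma^2|\xi|^2,\ \sum_{i<j}(v_i-v_j)_+^2\Big\}.$$
For the lower bound, consider the odd and the even adjacent pairs separately. For the upper bounds, compare $v$ with $Z$ and with the running maximum of $v$.

The right side has mean at most $C\min\{q\sigma^2,q^2\sigma^3\}$. Each of $q$ independent normal points has another point within distance $\sigma$ above it with probability at least $c\min\{1,q\sigma\}$. Each gap of length at most $\sigma$ contributes at least $c\sigma^2$ to the mean of the left side. Summing over blocks and using (3), we obtain $J(\sigma)\asymp n\min\{1,q\sigma\}$.

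Condition (6) is now implied by
$$\varepsilon^2\ge C\,\frac{k_s}n\,(\sigma+\varepsilon)(\sigma+\varepsilon+1/q).$$
When $k_s/n$ is small, this holds for $\varepsilon$ equal to a large multiple of $\varepsilon_q$. If that value exceeds $1/2$, the upper bound is trivial.

For the lower bound, suppose first that $\sigma\ge k_s/(nq)$. Then $\varepsilon_q\asymp\sqrt{k_s/I(\sigma)}$, and Theorem 4(a) applies. If $\sigma<k_s/(nq)$, then $\varepsilon_q\asymp k_s/(nq)$. Since $\int_0^\varepsilon J(u)\,du/u\le Cnq\varepsilon$, Theorem 4(c) applies. ∎
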